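# FRACTIONAL SAMPLE SIZES IN COVARIANCE PRIOR AND POSTERIOR LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A prior over covariance matrices can be learned from noisy estimates once the number $N$ of samples behind each estimate is specified. What do the estimates themselves say about $N$, when it is an effective sample size and need not be an integer? We determine exactly which sets of sample sizes can be compatible with an observed law. In dimension $d\ge2$ these sets need not be intervals, and they can begin with a Cantor set. Overstating $N$ by an integer always leaves a perfect fit. Overstating it by a fixed non-integer leaves, for large $d$, a worst-case misfit of exact order $(d/N)^2$ in total variation, and this misfit tends to one as $N/d\to1$. The Le Cam deficiency has the same order, so half an extra sample can raise a bounded Bayes risk by a constant in high dimension. Nevertheless, Kullback–Leibler divergence, mutual information and quadratic risks improve monotonically with the real parameter $N$.

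## 1 INTRODUCTION

Anonymous (2027) learns a distribution of $d\times d$ covariances from an ensemble of empirical covariances. The method searches for a prior that reproduces the ensemble when passed through the Wishart channel, and its theory takes the sample size $N$ of that channel as given. In its applications the samples are dependent, so $N$ must be chosen. For the EEG data, an autocorrelation formula suggests about 43, a test–retest calculation suggests 24 to 36, and 28 is used. For the financial data, a fraction of the window length is tuned and then rounded.

The Wishart density makes sense for every real $N>d-1$, which invites us to tune $N$ like a noise level. *For which values of $N$ can a given ensemble be reproduced, how badly do the other values fail, and is a larger $N$ really a better channel?* In dimension one the admissible values form a half-line, and a larger $N$ is better for every purpose. For matrices, all three answers depend on whether two sample sizes differ by an integer.

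**Contributions.**

- We characterize the possible sets of compatible sample sizes, and show that one inverse moment makes $N$ and the prior jointly identifiable (Section 2, Theorem 1).
- For a fixed fractional increment and large $d$, we find the exact order of the misfit and of the deficiency, uniformly over $N>d-1$. Near $N=d$ the misfit obeys a zero–one law (Section 3, Theorem 2).
- We prove a Rao–Blackwell theorem for all real increments, including those at which a classification problem becomes strictly harder (Section 4, Theorem 3 and Proposition 4).

**Related work.** Four bodies of work bear on these questions.

*Wishart mixtures.* Haff et al. (2011) and Anonymous (2027) recover the mixing law when $N$ is known. Bailly et al. (2026) compare choices of effective degrees of freedom for a Wishart approximation. Here both the mixing law and $N$ are free.

*Powers of the determinant.* Gindikin (1975) found which negative powers of the determinant are Laplace transforms of positive measures, and Scott & Sokal (2014) study other polynomials. Our lower bounds are dimension-uniform, total-variation versions of Gindikin's obstruction. Certifying that obstruction with a nonnegative polynomial is an idea of Shanbhag (1988). Our scaling is the one in which Onatski et al. (2013) study weak covariance spikes.

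*Comparison of experiments.* The convolution criterion for exponential families (Ehm & Müller, 1983; Torgersen, 1991), together with Gindikin's theorem, tells us when the deficiency is zero. We claim no novelty for that qualitative fact. Dharamshi et al. (2024) split Wishart matrices along integer degrees of freedom. Axelrod et al. (2022) show that order $N/d$ Gaussian samples can be added at a small constant cost. We determine the cost of removing a fractional number.

*Less noisy channels.* This order is due to Körner & Marton (1977), and we use its $\chi^2$ form from Makur & Polyanskiy (2018). Anonymous (2027, Appendix D.3) proves monotonicity along integer $N$ by nesting the samples. That coupling is unavailable for small fractional increments.

## 2 PROBLEM SETUP AND COMPATIBLE SAMPLE SIZES

### 2.1 The channel and the unknowns

Let $N>d-1$ be real, and put $n=N/2$ and $d^*S=(\det S)^{-(d+1)/2}dS$. For $C\succ0$ define
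$$W_N(C)(dS)=\frac{\det(C^{-1}S)^{n}e^{-\operatorname{tr}(C^{-1}S)}}{\Gamma_d(n)}\,d^*S,\qquad K_N(\cdot\mid C)=W_N(C/n).\tag{1}$$
For integer $N$, $K_N(\cdot\mid C)$ is the law of the empirical covariance $C_e$ of $N$ samples from $\mathcal N(0,C)$.

**Observed:** the law $\mu$ of $C_e$ across units.

**Unknown:** the prior $\pi$ of $C$, and the sample size.

**Objective:** the *compatible set*
$$\mathsf N(\mu)=\{N>d-1:\ \mu\in\mathcal M_N\},\qquad \mathcal M_N=\{K_N\pi:\ \pi\text{ a prior}\}.$$

### 2.2 Which sample sizes fit

Write $\mathcal G_d=\{0,1,\dots,d-1\}\cup(d-1,\infty)$ for the Gindikin set.

**Theorem 1** (Classification of compatible sets). *Let $d\ge1$.*

(i) Arbitrary priors. *A set $E\subset(d-1,\infty)$ equals $\mathsf N(\mu)$ for some probability law $\mu$ if and only if $E$ is closed in $\mathbb R$ and $E+\mathcal G_d\subset E$.*

(ii) Priors with an inverse moment. *If $\int(\det C)^{-N/2}\pi(dC)<\infty$, then $\mathsf N(K_N\pi)=N+\mathcal G_d$. Among such pairs, $K_N\pi$ determines $(N,\pi)$.*

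For $d\ge2$, part (i) allows $\mathsf N(\mu)\cap[d,d+1)$ to be any compact subset of that interval. Part (ii) covers compactly supported and inverse-Wishart priors. With $d=8$ and true size 28, the sizes $28,29,\dots,35$ and all larger reals fit exactly, while $28.5$ and $34.5$ do not. Exact fit therefore does not validate a choice of $N$. The true value is the smallest one that fits. The proof is in Appendix B.

## 3 THE COST OF A FRACTIONAL SAMPLE

For $k>0$, define
$$\varepsilon_d(N,k)=\sup_\pi\inf_{\pi'}\operatorname{TV}(K_N\pi,\,K_{N+k}\pi'),$$
$$\Delta_d(N,k)=\inf_Q\sup_C\operatorname{TV}\big(K_N(\cdot\mid C),\,QK_{N+k}(\cdot\mid C)\big),$$
where $Q$ ranges over Markov kernels and $\operatorname{TV}$ takes values in $[0,1]$. The *misfit* $\varepsilon_d$ is the worst-case error in observation space of a learner that overstates $N$ by $k$, given unlimited data and capacity. The Le Cam *deficiency* $\Delta_d$ is the error of the best attempt to discard $k$ samples.

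**Theorem 2** (Sharp cost of a fractional increment). *Let $N>d-1$ and $k>0$.*

(i) Upper bound. *Both $\varepsilon_d(N,k)$ and $\Delta_d(N,k)$ are at most $4(d/N)^2$. Each vanishes exactly when $k\in\mathcal G_d$.*

(ii) Matching lower bound. *If $k$ is not an integer, there are $c_k>0$ and $d_k$ such that, for all $d\ge d_k$ and $N>d-1$,*
$$\min\{\varepsilon_d(N,k),\,\Delta_d(N,k)\}\ \ge\ c_k\,(d/N)^2 .$$

(iii) Zero–one law. *If $k$ is a fixed non-integer, $d\to\infty$ and $N/d\to1$, then $\varepsilon_d(N,k)\to1$.*

Take a large $d$ and a population whose units share one covariance, observed at $N=d$. Some prior reproduces this ensemble exactly at size $d+1$. At size $d+\frac12$, every prior gives a law that is almost singular to it. By the randomization criterion (Torgersen, 1991), part (ii) also gives a decision problem with loss in $[0,1]$ whose Bayes risk is larger at $N+k$ than at $N$, by at least $c_k(d/N)^2/2$.

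The mechanism is as follows. Removing $k$ samples acts, in high dimension, like subtracting from the whitened covariance a multiple of a projection with trace $k$. A quartic polynomial certifies that no projection has fractional trace, and Appendix D turns its unbiased estimator into a bounded test. The upper bound comes from rounding $k$ up or down at random, which is therefore optimal in order.

## 4 WHAT STILL IMPROVES WITH THE SAMPLE SIZE

Let $\mathbb E_{N,C}$ denote expectation under $K_N(\cdot\mid C)$. For a fixed prior, let $A_Nh=\mathbb E[h(C)\mid C_e]$. The operator $A_N^*A_N$ governs the local convergence of EM in Anonymous (2027).

**Theorem 3** (Fractional Rao–Blackwell theorem). *Let $N'\ge N>d-1$ be real. On statistics with $\mathbb E_{N,C}\,g^2<\infty$ for all $C$, there is a linear map $g\mapsto\tilde g$ with $\tilde1=1$ and*
$$\mathbb E_{N',C}\,\tilde g=\mathbb E_{N,C}\,g,\qquad \mathbb E_{N',C}\,\tilde g^2\le\mathbb E_{N,C}\,g^2\qquad\text{for every }C.\tag{2}$$
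*Consequently, for arbitrary priors, $\|A_Nh\|_2$, $\operatorname{KL}(K_N\pi_1\|K_N\pi_0)$ and the mutual information of $C$ and $C_e$ are nondecreasing in $N\in(d-1,\infty)$.*

Applied coordinatewise, the map preserves means and affine constraints and decreases covariance matrices. It therefore weakly improves every square-integrable rule whose action lies in an affine space and whose loss is convex quadratic in the action. This includes Frobenius estimation and the minimum-variance portfolio with short sales allowed. Classification behaves differently.

**Proposition 4** (Classification can get harder). *If $k>0$ and $k\notin\mathcal G_d$, there are finitely supported priors $\pi_0,\pi_1$ with*
$$\operatorname{TV}(K_{N+k}\pi_0,K_{N+k}\pi_1)<\operatorname{TV}(K_N\pi_0,K_N\pi_1).$$

The proofs are in Appendices C and D.1.

## 5 DISCUSSION AND LIMITATIONS

The effective sample size behaves like an ordinary noise level under logarithmic and quadratic losses. For exact fit and for general decisions, its fractional part matters, and the effect survives when $N$ is proportional to $d$.

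The misfit bounds are worst-case statements, attained when all units share a covariance. A diffuse prior may hide much of the effect. We do not track $c_k$ or $d_k$, and we do not determine the rate for $k+1<d<d_k$. The loss that witnesses the deficiency is constructed for that purpose. Finally, the results concern population laws under the channel (1), which only approximates the sampling law of dependent data.

## A NOTATION AND CITED RESULTS

The class $\mathcal M_N$ consists of all mixtures of the laws $W_N(C)$. Rescaling the observation changes neither $\Delta_d$ nor (2), so we use $W_N$ in place of $K_N$ when convenient.

**Laplace transforms.** Write $\mathcal L\sigma(S)=\int e^{-\operatorname{tr}(S\Omega)}\sigma(d\Omega)$. A finite function on $\{S\succ0\}$ is *completely monotone* (CM) if it equals $\mathcal L\sigma$ for a positive measure $\sigma$ on $\{\Omega\succeq0\}$. Products and dilations of CM functions are CM. By vague compactness, a finite almost-everywhere limit of CM functions agrees almost everywhere with a CM function. Gindikin's theorem states that $(\det S)^{-k/2}$ is CM if and only if $k\in\mathcal G_d$ (Scott & Sokal, 2014, Theorem 1.3).

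**Zonal polynomials** (Faraut & Korányi, 1994, Chapters XI–XII; Macdonald, 1995, Chapters VI–VII). Equip polynomials on symmetric matrices with $\langle p,q\rangle=p(\partial)q(0)$, where $\partial$ is the gradient for the trace inner product. They decompose orthogonally into spaces $\mathcal P_\kappa$ of homogeneous polynomials of degree $|\kappa|$, indexed by partitions with at most $d$ parts. The reproducing kernel of $\mathcal P_\kappa$ is $Z_\kappa(XY)$, where the zonal polynomials are normalized by $\sum_\kappa Z_\kappa(X)=e^{\operatorname{tr}X}$. Put
$$(a)_\kappa=\prod_{(i,j)\in\kappa}\Big(a+j-1-\frac{i-1}2\Big).$$
For small $X,Y$ and Haar orthogonal $U$,
$$\det(I-X)^{-a}=\sum_\kappa(a)_\kappa Z_\kappa(X),\qquad \mathbb E\,Z_\kappa(XUYU^{\mathrm T})=\frac{Z_\kappa(X)Z_\kappa(Y)}{Z_\kappa(I)},\tag{3}$$
$$\sum_\kappa(d/2)_\kappa\frac{Z_\kappa(X)Z_\kappa(Y)}{Z_\kappa(I)}=\exp\sum_{j\ge1}\frac{\operatorname{tr}X^j\operatorname{tr}Y^j}{2j}.\tag{4}$$
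The $Z_\kappa$ form a basis of the polynomials in the traces $\operatorname{tr}X^j$, with coefficients independent of $d$. Setting every trace equal to $t$ turns $Z_\kappa$ into $c_\kappa(t/2)_\kappa$, where $c_\kappa>0$.

**Moment comparison** (Carbery & Wright, 2001, Theorem 7). There is an absolute constant $c_0$ such that $\|q\|_4\le c_0\|q\|_1$ for every polynomial $q$ of degree at most four, under every log-concave probability measure in any dimension.

## B PROOF OF THEOREM 1

### B.1 Necessity and the inverse-moment case

For $n>(d-1)/2$ and $\Omega\succ0$,
$$\int(\det S)^ne^{-\operatorname{tr}(\Omega S)}d^*S=\Gamma_d(n)(\det\Omega)^{-n}.$$
The integral is infinite if $\Omega$ is singular or $n=(d-1)/2$. Hence, for a probability law $\mu=m\,d^*S$,
$$\mu\in\mathcal M_N\iff(\det S)^{-N/2}m(S)\text{ is CM},\tag{5}$$
and the right side fails at $N=d-1$. Closure under limits and products shows that $\mathsf N(\mu)$ is closed in $\mathbb R$ and stable under adding $\mathcal G_d$. It also shows that $\mathcal M_N$ is closed in total variation.

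Under the hypothesis of (ii), $F=(\det)^{-N/2}m$ is CM, and $F(tS)$ tends to a positive finite constant as $t\downarrow0$. If $N+k\in\mathsf N(\mu)$, dilation shows that $(\det S)^{-k/2}F(tS)$ is CM. Letting $t\downarrow0$ gives $k\in\mathcal G_d$. Thus $\mathsf N(\mu)=N+\mathcal G_d$. Its minimum is $N$, and uniqueness of Laplace transforms then determines $\pi$.

### B.2 Excluding one sample size

**Lemma 5** (Separation). *Let $E_0\subset(d-1,\infty)$ be nonempty and compact, and let $x>d-1$ lie outside $E_0+\mathcal G_d$. There is a law $\mu_x$ with $E_0\subset\mathsf N(\mu_x)$ and $x\notin\mathsf N(\mu_x)$.*

*Proof.* Let $A$ and $L$ denote lower triangular matrices with positive diagonal. Let $r_N$ be the density of the image of $(\det A)^{N-d}dA$ under $A\mapsto A^{\mathrm T}A$. The substitution $A\mapsto AL$ has Jacobian $\prod_iL_{ii}^{d-i+1}$. After multiplying $r_N$ by a constant, we therefore have
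$$\mathcal Lr_N(S)=\chi(S)(\det S)^{-N/2},\qquad \chi(LL^{\mathrm T})=\prod_iL_{ii}^{\,i-1}.$$
The function $r_N$ is homogeneous, positive on the open cone and zero elsewhere. It depends continuously on $N>d-1$ in $L^1_{\rm loc}$.

We will construct a bounded, compactly supported function $T$ on symmetric matrices such that
$$r_N*T\ge0\ \text{ everywhere, for all }N\in E_0,\qquad (r_x*T)(0)<0.\tag{6}$$
These convolutions are jointly continuous in $N$ and their argument.

To see that this suffices, apply (6) to $E_0-2\eta$ and $x-2\eta$ for a small $\eta>0$. Translate $T$ so that its support lies in the open cone, and set $m=\chi\,(\det)^\eta\mathcal LT$. Then $(\det)^{-N/2}m=\mathcal L(r_{N-2\eta}*T)$. This is CM and nonzero for $N\in E_0$, and by uniqueness it is not CM for $N=x$. Moreover $m$ is integrable, because $\mathcal LT$ decays exponentially and $\chi(\det)^\eta d^*S=2^d\prod_iL_{ii}^{2\eta-1}dL$. Normalize $m$ and use (5).

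**Step 1: positivity on a compact set.** Fix a nonzero $T_0\ge0$ in $C_c(\{X\prec-I\})$. Put
$$\mathcal V=\mathbb RT_0+C_c(\{X\succ-I\}),\qquad D=E_0\times\{-I\preceq\Omega\preceq0\}.$$
We claim that some $T\in\mathcal V$ satisfies $(r_N*T)(\Omega)>0$ on $D$ and $(r_x*T)(0)<0$.

Suppose not. Separation in $C(D)\times\mathbb R$ gives $a\ge0$ and a positive measure $\sigma$, not both zero, such that
$$a\,(r_x*T)(0)=\int_D(r_N*T)(\Omega)\,d\sigma\qquad(T\in\mathcal V).$$
Taking $T=T_0$ shows that $a>0$, so let $a=1$. With $Y=-\Omega\succeq0$, we obtain
$$r_x(X)=\int r_N(X-Y)\,\sigma(dN,dY)\tag{7}$$
for almost every $X\prec I$. By homogeneity, (7) has a positive solution on $\{X\prec tI\}$ for every $t$. For $s+1\le t$, each such solution satisfies
$$\sigma(Y\preceq sI)\,\min_{N\in E_0}\int_{X\prec I}r_N\ \le\ \int_{X\prec(s+1)I}r_x .$$
Testing (7) against a function in $C_c$ gives a continuous, compactly supported integrand on $E_0\times\{Y\succeq0\}$. We can thus pass to a vague limit as $t\to\infty$. It follows that the set $\Sigma$ of positive solutions of (7) on the whole space is nonempty, convex and vaguely compact.

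Taking Laplace transforms, $\sigma\in\Sigma$ if and only if
$$\int(\det S)^{(x-N)/2}e^{-\operatorname{tr}(SY)}\,d\sigma=1\qquad(S\succ0).\tag{8}$$
The triangular group acts on $\Sigma$ by continuous affine maps: multiply $\sigma$ by $(\det A)^{x-N}$ and push forward by $Y\mapsto AYA^{\mathrm T}$. We use solvability, as in the Hunt–Stein theorem. The Markov–Kakutani theorem, applied along the derived series, gives a fixed point $\sigma$.

For this $\sigma$, the integral in (8), restricted to any Borel set of values of $N$, is independent of $S=A^{\mathrm T}A$. Disintegrate $\sigma$ over the $N$-marginal of $e^{-\operatorname{tr}Y}\sigma$. For almost every $N$ we get a positive measure with Laplace transform $(\det S)^{-(x-N)/2}$, first on a countable dense set and then everywhere by monotonicity. Gindikin's theorem gives $x\in E_0+\mathcal G_d$, a contradiction.

**Step 2: positivity everywhere.** Write the function just found as $T=bT_0+T_1$. Evaluation at $\Omega=-I$ gives $b>0$. Since $r_N*T_1$ vanishes outside $\{\Omega\succ-I\}$, only that region needs repair. Choose $R\ge d$ bounding the trace on $B_0=\operatorname{supp}T_1$, and let
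$$B=\{X:\ X\succeq-2I,\ \operatorname{tr}X\le2R,\ X\not\preceq0\}.$$
Adding $M\mathbf 1_B$ to $T$ does not change $(r_x*T)(0)$.

Consider first the compact set where $N\in E_0$, $\Omega\succeq-I$ and $\operatorname{tr}\Omega\le2R$. At each point, either $\Omega\preceq0$ and $(r_N*T)(\Omega)>0$, or $(r_N*\mathbf 1_B)(\Omega)>0$. A large $M$ therefore gives positivity throughout this set.

If instead $\Omega\succeq-I$ and $\operatorname{tr}\Omega>2R$, put $t=R/\operatorname{tr}\Omega<\frac12$. The map $X\mapsto(1-t)X+t\Omega$ sends $B_0$ into $B$, since the image has trace in $(0,2R]$. It multiplies $\Omega-X$ by $1-t$. Homogeneity gives $(r_N*\mathbf 1_B)(\Omega)\ge c\,(r_N*\mathbf 1_{B_0})(\Omega)$, with $c>0$ independent of $N\in E_0$ and $\Omega$. Hence $T+M\mathbf 1_B$ satisfies (6) for large $M$. □

### B.3 Excluding the whole complement

The empty set is realized by a point mass. Otherwise let $E$ satisfy the conditions in (i), and put $E_0=E\cap[\min E,\min E+d]$, so that $E=E_0+\mathcal G_d$. The set $\mathcal C=\bigcap_{N\in E}\mathcal M_N$ is convex, invariant under dilation and complete in total variation. Lemma 5 shows that it is nonempty.

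For $x\in(d-1,\infty)\setminus E$, take $\mu_x=m_x\,d^*S$ from the lemma. Choose a compact neighborhood $J_x\subset(d-1,\infty)$ of $x$ that misses $\mathsf N(\mu_x)$. By (5), the set $\mathcal C_x=\{\mu\in\mathcal C:\mathsf N(\mu)\cap J_x\ne\emptyset\}$ is closed.

Suppose $m\,d^*S$ were an interior point of $\mathcal C_x$ in $\mathcal C$. For a small $\alpha>0$ and every $t>0$, the density $(1-\alpha)m(S)+\alpha m_x(S/t)$ would belong to $\mathcal C_x$. So would its dilate $(1-\alpha)m(tS)+\alpha m_x(S)$. As $t\to\infty$, $m(t\,\cdot)\to0$ in $L^1_{\rm loc}(d^*S)$. Passing to a subsequence in (5) shows that $\mathsf N(\mu_x)$ meets $J_x$, a contradiction.

Countably many $J_x$ cover $(d-1,\infty)\setminus E$. Baire's theorem gives a law in $\mathcal C$ outside all the corresponding $\mathcal C_x$. Its compatible set is $E$. □

## C UNBIASED POLYNOMIALS AND THE PROOF OF THEOREM 3

For a polynomial $f$, let $f^C(H)=f(C+C^{1/2}HC^{1/2})$, with components $f^C_\kappa\in\mathcal P_\kappa$.

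**Lemma 6** (Exact second moments). *Under the family $W_N(C)$, each polynomial $f(C)$ has a unique polynomial unbiased estimator $\hat f(S)$. The map $f\mapsto\hat f$ is a linear bijection preserving degree, and*
$$\mathbb E_C\hat f^2=\sum_\kappa\frac{\|f^C_\kappa\|^2}{(n)_\kappa}.\tag{9}$$

*Proof.* Let $\ell_H=dW_N(I+H)/dW_N(I)$. Integration in (1) gives $\mathbb E_I[\ell_H\ell_{H'}]=\det(I-HH')^{-n}$ when $H$ and $H'$ have operator norm below one. The matrix Laguerre polynomial $L_p=p(\partial_H)\ell_H|_{H=0}$ has degree at most $\deg p$ in $S$. For $p\in\mathcal P_\kappa$, (3) gives
$$\mathbb E_{I+H}L_p=(n)_\kappa\,p(H),\qquad\mathbb E_I[L_pL_q]=(n)_\kappa\langle p,q\rangle .\tag{10}$$
The first identity extends to all $H\succ-I$ by analyticity. Thus $\hat f=\sum_\kappa L_{f^I_\kappa}/(n)_\kappa$ is unbiased and satisfies (9) at $C=I$. The map is injective and does not increase degree, so it is bijective on polynomials of each bounded degree. This also gives uniqueness. For general $C$, apply the result at $I$ to $S\mapsto\hat f(C^{1/2}SC^{1/2})$. □

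*Proof of Theorem 3.* For a polynomial $g$, let $\tilde g$ be the unbiased estimator at size $N'$ of the mean of $g$ at size $N$. Each factor of $(n)_\kappa$ is positive and increasing for $n>(d-1)/2$, so (9) gives (2).

Extend the map by continuity from $L^2(W_N(I))$ to $L^2(W_{N'}(I))$. For any $C$, the measure $W_N(I)+W_N(C)$ has an exponential moment, so polynomials are dense in its $L^2$ space. Approximate $g$ there by polynomials $g_j$. Then $\tilde g_j$ converges in $L^2(W_{N'}(I)+W_{N'}(C))$. The limit is $\tilde g$, because the two Wishart laws are equivalent. This proves (2).

For a prior $\pi$ and a finite signed measure $\nu$, in terms of densities,
$$\int\frac{(K_N\nu)^2}{K_N\pi}=\sup_{g\text{ bounded}}\Big\{2\int g\,dK_N\nu-\int g^2\,dK_N\pi\Big\}\le\int\frac{(K_{N'}\nu)^2}{K_{N'}\pi}.$$
The inequality follows by replacing $g$ with $\tilde g$ and completing the square. Taking $\nu=h\pi$ gives the claim for $\|A_Nh\|_2$. With $\pi_t=(1-t)\pi_0+t\pi_1$, Taylor's formula gives
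$$\operatorname{KL}(K_N\pi_1\|K_N\pi_0)=\int_0^1(1-t)\int\frac{(K_N\pi_1-K_N\pi_0)^2}{K_N\pi_t}\,dt,$$
which is therefore monotone. Mutual information is the $\pi$-average of $\operatorname{KL}(K_N\delta_C\|K_N\pi)$. □

## D PROOFS OF THEOREM 2 AND PROPOSITION 4

Throughout, $N'=N+k$ and $n'=N'/2$.

### D.1 Reduction to one Wishart law

The class $\mathcal M_{N'}$ is invariant under congruence and mixing. Hence
$$\varepsilon_d(N,k)=\inf_{\mu\in\mathcal M_{N'}}\operatorname{TV}(W_N(I),\mu).\tag{11}$$
We also have
$$\Delta_d(N,k)\ge\varepsilon_d(N+d,k).\tag{12}$$
To prove (12), draw $\Omega=C^{-1}$ from $W_d(I)$. If $S\sim W_N(C)$, then $\Omega\mid S\sim W_{N+d}((I+S)^{-1})$. Thus $(I+S)^{1/2}\Omega(I+S)^{1/2}$ has law $W_{N+d}(I)$. If instead $S$ is produced by a Markov kernel from $S'\sim W_{N'}(C)$, then $\Omega\mid(S,S')\sim W_{N'+d}((I+S')^{-1})$. The same matrix now has a law in $\mathcal M_{N'+d}$. Data processing proves (12).

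For $k\in\mathcal G_d$, (5) gives $\varepsilon_d=0$. Moreover, $S'$ can be written as $S+Y$, where $Y$ is an independent Wishart matrix with $k$ degrees of freedom, built from Gaussian vectors if $k$ is an integer. By factorization $S'$ is sufficient, so $\Delta_d=0$. For $k\notin\mathcal G_d$, Theorem 1(ii) and the closedness of $\mathcal M_{N'}$ give $\varepsilon_d>0$ at every $N$. Then (12) gives $\Delta_d>0$.

*Proof of Proposition 4.* Suppose the conclusion fails. Then $\|K_N\nu\|_1\le\|K_{N'}\nu\|_1$ for every finitely supported signed $\nu$ of mass zero. For $\nu$ of mass $a$, apply this to $\nu-a\delta_{tI}$ and let $t\to\infty$. Each side tends to the corresponding norm for $\nu$ plus $|a|$, so the inequality holds for all finitely supported $\nu$.

By completeness of the Wishart family, the densities $K_{N'}\nu$ are dense in $L^1$. Hence $K_{N'}\nu\mapsto K_N\nu$ extends to an $L^1$ contraction that preserves integrals. Such a map is positive and is represented by a Markov kernel. This contradicts $\Delta_d>0$. □

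### D.2 The upper bound

The bound is trivial for $N<2d$, so assume $N\ge2d$. The density of $K_\nu(\cdot\mid I)$ is
$$q_\nu=\exp\{\tfrac\nu2(\log\det S-\operatorname{tr}S)-\Lambda(\nu)\},\qquad\Lambda(\nu)=\log\Gamma_d(\tfrac\nu2)-\tfrac{\nu d}2\log\tfrac\nu2 .$$
This is an exponential family in $\nu$, so $\|\partial_\nu^2q_\nu\|_1\le2\Lambda''(\nu)$. The trigamma bound $\psi_1(x)\le x^{-1}+x^{-2}$ gives, for $\nu\ge N-1$,
$$\Lambda''(\nu)=\frac14\sum_{i=0}^{d-1}\psi_1\Big(\frac{\nu-i}2\Big)-\frac d{2\nu}\le\sum_{i=0}^{d-1}\frac{i/2+1}{(\nu-i)^2}\le\frac{4d^2}{N^2}.$$
With $a=\lceil k\rceil-k$, linear interpolation yields
$$\|q_N-(1-a)q_{N-a}-a\,q_{N-a+1}\|_1\le(d/N)^2 .$$
By congruence the same bound holds at every $C$. Both sizes $N-a$ and $N-a+1$ lie a nonnegative integer below $N'$. By Section D.1, their mixture belongs to $\mathcal M_{N'}$ and can be simulated exactly from $K_{N'}$. This completes the proof of Theorem 2(i).

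### D.3 Moments of trace statistics

From now on, $\mathbb E_C$ and hats refer to $W_{N'}(C)$, while $\mathbb E_\star$ refers to $W_N(I)$. Put
$$\lambda=\sqrt{d/N'},\qquad\Theta=(I-C)/\lambda,\qquad p_j=\operatorname{tr}\Theta^j,\qquad\rho=\max\{|p_1|,\sqrt{p_2}\}.$$
Then $|p_j|\le\rho^j$. We take $d$ large, so that $\lambda\le\sqrt2$. Implicit constants depend only on $k$ and the degrees involved.

**Lemma 7** (Trace statistics). *Let $f=p_{j_1}\cdots p_{j_l}$ have degree $m$. Uniformly in $N>d-1$:*

(a) $\mathbb E_\star\hat f=\lambda^m(k^l+O(1/d))$.

(b) $\operatorname{sd}_C\hat f\lesssim(1+\rho)^{m-1}+(1+\rho)^m/\sqrt d$, *and* $\operatorname{sd}_C\hat p_2\lesssim1+p_2/\sqrt d$.

(c) *For fixed finitely supported weights, $\operatorname{Var}_C\sum_jw_j\hat p_j\to\sum_j2jw_j^2$ as $d\to\infty$, uniformly on sets where $p_2$ is bounded.*

*Proof.* (a) Direct integration gives $\mathbb E_\star\ell_H=\det(I+H)^{-k/2}$. By (3),
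$$\mathbb E_\star L_p=(k/2)_\kappa\,p(-I)\qquad(p\in\mathcal P_\kappa).\tag{13}$$
For $|\kappa|=m$, the estimator of $Z_\kappa(\Theta)$ therefore has $\mathbb E_\star$-mean
$$\lambda^{-m}c_\kappa(k/2)_\kappa\frac{(d/2)_\kappa}{(n')_\kappa}=\lambda^mc_\kappa(k/2)_\kappa\,(1+O(1/d)).$$
The leading term is $Z_\kappa$ evaluated at the traces $p_j=k\lambda^j$. Expand $f$ in zonal polynomials to conclude.

(b), (c) For a polynomial $F$ with homogeneous parts $F_i$, put $|F|_*^2=\sum_i\|F_i\|^2/n'^{\,i}$. At bounded degree, (9) gives
$$\operatorname{Var}_C\hat f=(1+O(1/d))\,|f^C-f(C)|_*^2.$$
The norm $\|F_i\|$ is $\sqrt{i!}$ times the Euclidean norm of the symmetric coefficient tensor. Symmetrization is a contraction, so $|FG|_*\lesssim|F|_*|G|_*$ and
$$\big|\lambda^{-i}\operatorname{tr}(H\Theta^{b_1}\cdots H\Theta^{b_i})\big|_*\le\sqrt{i!}\,(2/d)^{i/2}\prod_{u=1}^i\|\Theta^{b_u}\|_F .\tag{14}$$

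Now expand $p_j^C(H)=\operatorname{tr}(\Theta-\lambda^{-1}C^{1/2}HC^{1/2})^j$ using $C=I-\lambda\Theta$. Every nonconstant term is a bounded multiple of a term in (14), with $\sum b_u\le j$. Only one has all $b_u=0$. Since $\|I\|_F=\sqrt d$ and $\|\Theta^b\|_F\le p_2^{b/2}$ for $b\ge1$,
$$p_j^C=p_j+(-\lambda)^{-j}\operatorname{tr}H^j+e_j,\qquad|e_j|_*\lesssim(1+\sqrt{p_2})^j/\sqrt d .\tag{15}$$

Finally, $\partial_{ab}H_{ce}=\frac12(\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc})$ expresses $\|\operatorname{tr}H^j\|^2$ as $2^{-j}\sum d^{\,v}$. The sum runs over gluings of the edges of one $j$-gon to those of another, and $v$ counts vertex classes. Each class meets both polygons, so $v\le j$, with equality for exactly the $2j$ rotations and reflections. Thus $|\lambda^{-j}\operatorname{tr}H^j|_*^2\to2j$. Multiplying the expansions (15) gives (b). Adding them gives (c), because different degrees are orthogonal. □

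**Lemma 8** (High-degree remainder). *Let $N\ge3d$ and $d\ge k$. Suppose $g\in L^2(W_{N'}(I))$ is rotationally invariant and orthogonal to all polynomials of degree at most three. Then $|\mathbb E_\star g|\lesssim\lambda^4\|g\|_2$. Also, $|\mathbb E_Cg|\le9\rho^4\|g\|_2$ whenever $\rho\le\frac13$.*

*Proof.* By Cauchy–Schwarz, it suffices to bound the parts of degree at least four of the two likelihood ratios, in the complete orthogonal system (10).

For $W_N(I)$, (13) and Parseval's identity give
$$\sum_\kappa\frac{(k/2)_\kappa^2Z_\kappa(I)}{(n')_\kappa}=\frac{\Gamma_d(n')\Gamma_d(n'-k)}{\Gamma_d(n'-k/2)^2}.$$
This holds for every $n'>k+(d-1)/2$. At $n'=d+k$, the logarithm of the right side is at most $d(k/2)^2\psi_1((d+1)/2)\lesssim1$. Our value of $n'$ is at least $d+k$. For $|\kappa|\ge4$, we can keep the factors from a subpartition of size four to get
$$\frac{(d+k)_\kappa}{(n')_\kappa}\le\Big(\frac{d+k+3}{n'+3}\Big)^4\lesssim\lambda^8 .$$
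The terms with $|\kappa|\ge4$ therefore sum to $O(\lambda^8)$.

For $W_{N'}(C)$, invariance lets us average $\ell_{-\lambda\Theta}$ over rotations. By (3) and (10), the $\kappa$-component of this average has squared norm $(n')_\kappa\lambda^{2|\kappa|}Z_\kappa(\Theta)^2/Z_\kappa(I)$. A column of length $l$ contributes at most $N'^{\,l}(d-l)!/d!\le(eN'/d)^l$ to $(n')_\kappa/(d/2)_\kappa$. By (4), the part of degree $m$ has squared norm at most
$$e^m\,[t^m]\exp\sum_j\frac{t^jp_j^2}{2j}\le e^m\,[t^m](1-t\rho^2)^{-1/2}\le(e\rho^2)^m .$$
For $\rho\le\frac13$, the sum over $m\ge4$ is at most $81\rho^8$. □

### D.4 The lower bound

Fix a non-integer $k$. By (12), it suffices to bound $\varepsilon_d$. Passing to the leading block of size $\lfloor d/4\rfloor$ preserves both Wishart families and cannot increase total variation. We may therefore assume $N\ge3d$, and in particular $\lambda\le1$.

**The quartic.** Define
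$$P=\operatorname{tr}\big[\Theta^2(\Theta-\lambda I)^2\big]+(p_2-k\lambda^2)^2+(p_1-k\lambda)^4 .$$
There is $c\in(0,1]$, depending only on $k$, such that
$$P\ge c(\lambda^4+\rho^4).\tag{16}$$
By homogeneity, we may check this at $\lambda=1$. For $\rho\ge2(k+1)$, the last two terms give $P\ge\rho^4/16$. It remains to bound $P$ away from zero. Round each eigenvalue of $\Theta$ to the nearer of 0 and 1, and let $l$ be the number of ones. The Euclidean rounding error is at most $2\sqrt P$. Also $|\sqrt{p_2}-\sqrt k|\le\sqrt{P/k}$. Hence $|\sqrt k-\sqrt l|\le(2+k^{-1/2})\sqrt P$, which proves (16) because $k$ is not an integer.

The formal substitution $p_j=k\lambda^j$ makes $P$ vanish. Lemma 7 therefore gives
$$|\mathbb E_\star\hat P|\lesssim\lambda^4/d,\qquad\operatorname{sd}_C\hat P\lesssim(1+\rho)^3+(1+\rho)^4/\sqrt d .\tag{17}$$

**A bounded test.** Norms are now taken under $W_{N'}(I)$, which is log-concave. Let $\phi_0$ be $\hat P$ clipped to $[-M,M]$, where $M\ge1$, and put $u=\hat P-\phi_0$. Then $|u|\le\hat P^2/M$. Moment comparison and (17) give $\|u\|_2\lesssim1/M$.

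Moment comparison also gives $|\mathbb E_I[uq]|\lesssim\|q\|_1/M$ for polynomials $q$ of degree at most three. By Hahn–Banach, there is $v$ with $\|v\|_\infty\lesssim1/M$ such that $g=u-v$ is orthogonal to all these polynomials. Since $u$ is rotationally invariant, averaging lets us take $v$ invariant too. Set
$$\phi=\phi_0+v=\hat P-g,\qquad\|g\|_2\lesssim1/M .$$

By (16) and (17), we can choose $R\ge1$ so that $\operatorname{sd}_C\hat P\le P/10$ whenever $\rho>R$ and $d$ is large. Then choose $M$, depending only on $k$, large enough for the following three cases.

- If $\rho\le\frac13$, Lemma 8 gives $\mathbb E_C\phi\ge P-9\rho^4\|g\|_2\ge c\lambda^4$.
- If $\frac13<\rho\le R$, then $P\ge c/81$ and $\mathbb E_C\hat P^2$ is bounded. Hence $\mathbb E_C\phi\ge P-\mathbb E_C\hat P^2/M-\|v\|_\infty\ge c/100$.
- If $\rho>R$, use the inequality $\phi_0\ge\min(M,P)\,[\frac12-2(\hat P/P-1)^2]$. It is checked separately on $\hat P\ge P/2$, on $0\le\hat P<P/2$ and on $\hat P<0$. Since $\min(M,P)\ge c$, we again get $\mathbb E_C\phi\ge c/100$.

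Every law in $\mathcal M_{N'}$ thus gives $\phi$ a mean of at least $c\lambda^4/100$. On the other hand, (17) and Lemma 8 give $|\mathbb E_\star\phi|\lesssim\lambda^4(1/d+1/M)$. This is at most $c\lambda^4/200$ once $M$ and $d$ are large. We may also assume $|\phi|\le M+1$, so (11) yields
$$\varepsilon_d(N,k)\ge\frac{c\lambda^4}{400(M+1)}\gtrsim(d/N)^2 .$$
This proves Theorem 2(ii).

### D.5 The zero–one law

Here $\lambda\to1$. We first show that, for $f=\sum_{j\le J}w_jp_j$ with fixed weights summing to one,
$$\mathbb E_\star(\hat f-k)^2\to\sum_j2jw_j^2 .\tag{18}$$
The function $V(C)=\mathbb E_C(\hat f-k)^2$ is an invariant polynomial of degree at most $2J$, and $\hat V=(\hat f-k)^2$. By Lemma 7(c), $V-(f-k)^2\to\sum_j2jw_j^2$ uniformly on $p_2\le\frac14$. Products of traces of degree at most $2J$ are linearly independent on diagonal matrices with $2J$ nonzero entries. The convergence therefore holds for each coefficient in this basis, and Lemma 7(a) gives (18).

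Fix $\alpha>0$ and a large $R$, and let $\eta=\operatorname{dist}(k,\mathbb Z)/3$. For each $i\ge1$, choose probability weights $w^{(i)}$ on finitely many even integers $j\ge2i+2$, such that
$$\sum_j2j\,(w^{(i)}_j)^2\le2^{-i}\alpha\eta^2 .$$
Weights proportional to $1/j$ on a long range achieve this, because the harmonic series diverges. Put $f_i=\sum_jw^{(i)}_jp_j$.

For any square-summable sequence of eigenvalues, $f_i$ tends either to infinity or to the number of eigenvalues of modulus one. Hence $|f_i-k|>2\eta$ for some $i$. The nonincreasing nonnegative sequences with $\ell^2$ norm at most $R$ form a compact subset of $\ell^4$, and each $f_i$ is continuous there. So there is $i_0$, independent of $d$, such that $p_2\le R^2$ implies $|f_i-k|>2\eta$ for some $i\le i_0$.

Consider the event
$$\mathcal A=\{\hat p_2\le R^2/2\}\cap\bigcap_{i\le i_0}\{|\hat f_i-k|\le\eta\}.$$
By (18), $\mathbb P_\star(\mathcal A)\ge1-\alpha-O(R^{-4})-o(1)$. If $p_2\le R^2$, Lemma 7(c) and Chebyshev's inequality give $\mathbb P_C(\mathcal A)\le\alpha+o(1)$. If $p_2>R^2$, Lemma 7(b) gives $\mathbb P_C(\mathcal A)\lesssim R^{-4}+1/d$. These bounds are uniform in $C$, so they pass to every mixture. By (11),
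$$\liminf\varepsilon_d(N,k)\ge1-2\alpha-O(R^{-4}).$$
Letting $\alpha\downarrow0$ and $R\to\infty$ proves Theorem 2(iii). □
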